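# On a halved Polak–Ribière–Polyak conjugate gradient method with the Chebyshev rate of convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient (CG) methods of RMIL type shrink the Polak–Ribière–Polyak (PRP) coefficient in order to secure global convergence. We determine how shrinking affects speed. Multiply the coefficients of the three-term PRP+ direction by a constant $\omega\in[0,1]$, and consider runs that converge to a nondegenerate minimizer of a $C^2$ function with asymptotically exact line searches. We find the exact worst-case asymptotic rate for every $\omega$ and every condition number $\kappa$ of the Hessian at the minimizer.

For $\omega=1/2$ this rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the Chebyshev rate of linear CG. It requires no periodic restart, no spectral information and no closeness of the starting point. For every other fixed $\omega$ the worst-case rate is $1-\Theta(1/\kappa)$. The RMIL, TTRMIL and TTRMIL+ methods with exact line search are not accelerated either. The halved method converges globally under the standard assumptions and the strong Wolfe conditions. With exact line search on smooth, strongly convex, self-concordant functions, it also has a global iteration bound that is sublinear in the global condition number.

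**MSC:** 90C30; 90C06; 65K05

**Keywords:** Three-term CG method; RMIL method; Convergence rate; Acceleration; Line search

## 1 Introduction

We study the unconstrained problem
$$\min f(x),\qquad x\in\mathbb R^n,$$
for a smooth function $f$ with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A nonlinear CG method has the form
$$x_{k+1}=x_k+s_k,\quad s_k=t_kd_k,\qquad d_0=-g_0,\quad d_k=-g_k+\beta_kd_{k-1}.\tag{1.1}$$
Three-term methods add a multiple of $y_{k-1}$ to $d_k$.

The line search is *exact* if $t_k>0$ minimizes $f$ along $d_k$, and *asymptotically exact* if $g_{k+1}^Td_k=o(|g_k^Td_k|)$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are
$$f_{k+1}\le f_k+\delta t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.2}$$

On a quadratic with condition number $\kappa$ and with exact line search, the PRP coefficient
$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}$$
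reproduces linear CG, whose error bound has the Chebyshev rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. That bound depends on orthogonality relations reaching back to the first step, and a nonquadratic phase destroys them. Crowder and Wolfe [1] and Powell [2] showed that CG may converge only linearly on a quadratic entered with a wrong direction. Restarting every $n$ steps gives $n$-step quadratic convergence [3], but this says little when $n$ is large.

Recent worst-case results are also negative. Das Gupta et al. [4] found that PRP and Fletcher–Reeves behave no better than steepest descent in computer-assisted analyses. Kuruzov et al. [5] proved that the plane-search form of CG is not accelerated, even on smooth functions that are quadratic near the minimizer. Accelerated rates have instead been obtained by supplying spectral bounds [6, 7], by switching between CG and an accelerated gradient method [8], or by searching subspaces with additional memory [5].

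A separate line of work modifies the denominator of PRP. Rivaie et al. [9] introduced
$$\beta_k^{RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}=\frac{\|g_{k-1}\|^2}{\|d_{k-1}\|^2}\,\beta_k^{PRP}.\tag{1.3}$$
Dai [10] repaired their convergence proof by setting the coefficient to zero unless $0\le g_k^Tg_{k-1}\le\|g_k\|^2$, which gives RMIL+. Following the three-term PRP method of Zhang et al. [11], Liu et al. [12] constructed TTRMIL, and Sulaiman et al. [13] constructed TTRMIL+. With exact line search the third term vanishes, and these reduce to RMIL and RMIL+.

By (1.3), all these methods shrink the PRP coefficient. The experiments in [13] show both a benefit and a cost. TTRMIL+ solves more problems than PRP, yet on the quadratic QF1 with $n=500$ it takes 447 iterations against 131. This raises the question of whether shrinking PRP can ever improve the order of its worst-case speed.

We show that it can, and that exactly one constant factor in $[0,1]$ does so. For $\beta_k=\omega\max\{\beta_k^{PRP},0\}$ and its three-term form, we compute the worst-case asymptotic rate $r_\omega(\kappa)$ at a nondegenerate minimizer under asymptotically exact line search (Theorems 3.4 and 4.1). It satisfies
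$$r_{1/2}(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 1-r_\omega(\kappa)\sim\frac{\max\{2,4\omega\}}{|2\omega-1|\,\kappa}\quad(\omega\ne\tfrac12,\ \kappa\to\infty).\tag{1.4}$$
Thus replacing the RMIL denominator by $2\|g_{k-1}\|^2$ changes the worst-case asymptotic cost per digit from order at least $\kappa$ to order $\sqrt\kappa$. To our knowledge, no plain CG formula was previously known to attain the Chebyshev rate on nonquadratic functions from arbitrary starting points. Theorem 3.7 adds a nonasymptotic bound.

The new range is $0<\omega<1$. At $\omega=0$ we recover the Kantorovich rate. At $\omega=1$ we obtain a two-step Chebyshev factor, of the kind derived by Ovtchinnikov [14] for CG eigensolvers.

Section 2 defines the method and gives the identity behind the factor $1/2$. Section 3 proves the upper bounds. Section 4 constructs matching examples and treats the RMIL methods. Section 5 applies the results to least squares models, and Section 6 concludes.

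## 2 The halved PRP method and its algorithm

Fix $\omega\in[0,1]$. Let $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\tag{2.1}$$
where
$$\beta_k=\omega\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=-\omega\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\tag{2.2}$$
if $g_k^Ty_{k-1}>0$, and $\beta_k=\theta_k=0$ otherwise. The three-term structure comes from [11], and the sign safeguard is that of PRP+ [15]. We call the case $\omega=1/2$ the halved PRP method, or **HPRP**.

**Algorithm 1.**

*Stage 0.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Stage 1.* Stop if $g_k=0$.

*Stage 2.* Find $t_k$ by exact line search or by (1.2), and put $x_{k+1}=x_k+t_kd_k$.

*Stage 3.* Form $d_{k+1}$ from (2.1)–(2.2), increase $k$, and return to Stage 1.

Asymptotic statements below concern runs that do not stop. Each result specifies which of the following conditions it uses.

**Assumption 2.1.**

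(A1) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

(A2) The gradient is Lipschitz continuous on an open convex set containing $\Omega$.

(A3) The function $f$ is $C^2$ near a stationary point $x^*$, and $\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$, where $\kappa>1$.

We use the scalars
$$\gamma_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad c_k=-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|},\quad p_k=\frac{\|d_k\|}{\|g_k\|},\quad b_k=\max\{\gamma_k+c_k,0\}.$$
Then $\beta_{k+1}^{PRP}=\gamma_k(\gamma_k+c_k)$. We also put
$$\psi_k=-\frac{g_{k+1}^Tg_k}{t_k\|g_k\|^2}=\frac{\gamma_kc_k}{t_k},\qquad H_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau .$$

**Lemma 2.2.** *Let $f\in C^2$, and run (1.1) with exact line search and $\beta_k=\omega_k\beta_k^{PRP}$. For $k\ge1$,*
$$\psi_k=\omega_k(1-\omega_k)\frac{(\gamma_{k-1}+c_{k-1})^2}{t_{k-1}}-\frac{\beta_kd_{k-1}^T(H_k-H_{k-1})d_k}{\|g_k\|^2}.\tag{2.3}$$

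*Proof.* Exact line search gives $g_{j+1}^Td_j=0$ and $d_j^Ty_j=\|g_j\|^2$. Since $g_k=-d_k+\beta_kd_{k-1}$,
$$g_{k+1}^Tg_k=\beta_ky_k^Td_{k-1}=\beta_kt_kd_{k-1}^TH_kd_k .$$
Moreover,
$$t_{k-1}d_{k-1}^TH_{k-1}d_k=y_{k-1}^Td_k=-(1-\omega_k)\beta_k^{PRP}\|g_{k-1}\|^2 .$$
Combining these two identities gives (2.3). □

On a quadratic with $\omega_k=1/2$, identity (2.3) becomes
$$\psi_k=\psi_{k-1}+\frac{(\gamma_{k-1}-c_{k-1})^2}{4t_{k-1}}.\tag{2.4}$$
So $\psi_k$ is nondecreasing, like the variance in Akaike's analysis of steepest descent [16]. It is also bounded, which forces $\gamma_k-c_k\to0$. Informally, slow progress then makes consecutive gradients nearly opposite, and in that configuration an exact step is much more effective than the worst steepest descent step. Because (2.4) involves only two consecutive steps, the mechanism does not depend on the earlier history.

## 3 Convergence analysis

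### 3.1 Sufficient descent and global convergence

The first result uses the standard argument of Gilbert and Nocedal [15]; see also [17] for three-term methods.

**Theorem 3.1.** *For any step-sizes, the directions (2.1) satisfy*
$$g_k^Td_k=-\|g_k\|^2,\tag{3.1}$$
*and hence $p_k\ge1$. Under (A1) and (A2), Algorithm 1 satisfies $\liminf\|g_k\|=0$.*

*Proof.* The last two terms of (2.1) cancel in the product with $g_k$, which proves (3.1).

Suppose that $\|g_k\|$ is bounded away from zero. It is also bounded above. Zoutendijk's condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ holds for both line searches [15], so $\|d_k\|\to\infty$.

Since $|\theta_k|\le1$, the vectors $d_k-\beta_kd_{k-1}$ are bounded. As $\beta_k\ge0$, the unit vectors $u_k=d_k/\|d_k\|$ therefore satisfy $u_k-u_{k-1}\to0$. By (A2), there are constants $C_1,C_2$ with
$$\|d_{k+1}\|\le C_1+C_2\|s_k\|\|d_k\|.$$

Let $\Delta$ be the diameter of $\Omega$, and fix a positive integer $m\ge4C_2\Delta$. For large $k$ we have $u_j^Tu_k\ge1/2$ whenever $k\le j<k+m$. Hence $\sum_{j=k}^{k+m-1}\|s_j\|\le2\Delta$, and the arithmetic–geometric mean inequality gives $\prod_{j=k}^{k+m-1}C_2\|s_j\|\le1/2$. It follows that $\|d_{k+m}\|\le C_3+\|d_k\|/2$ for some constant $C_3$. Thus $d_k$ is bounded, a contradiction. □

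### 3.2 The asymptotic rate

Put $\nu=\max\{\omega,1-\omega\}$ and $z=(1-\nu)/\nu$. For $0<r<1$ define
$$\mathcal K_\omega(r)=\begin{cases}\dfrac{(1+r)(1+zr)}{(1-r)(1-zr)},&\omega\le\frac12,\\[3mm] \dfrac{(1+r)^2}{(1-r)(1-zr)},&\omega>\frac12,\ r\ge\dfrac{1-z}{1+3z},\\[3mm] \big(\sqrt{1+v}+\sqrt v\big)^2,\quad v=\dfrac{2r^2}{\omega(1-r^2)},&\text{otherwise.}\end{cases}\tag{3.2}$$
The three cases come from a single minimization. Set
$$S=\frac{\omega r}{\nu},\quad W=\frac{(1-\omega)r}{\nu},\quad K=\frac{1+r^2+2SW}{1-S^2},\quad m_0=\frac{1-W}{1+S},\quad \phi(m)=\frac{K-m}{m(1-m)}.\tag{3.3}$$

**Lemma 3.2.** *We have $\mathcal K_\omega(r)=\min_{0<m\le m_0}\phi(m)$. The function $\mathcal K_\omega$ is a continuous increasing bijection from $(0,1)$ to $(1,\infty)$.*

*Proof.* The function $\phi(m)=K/m+(K-1)/(1-m)$ is convex on $(0,1)$. Its minimizer $m_1$ satisfies
$$\Big(\frac{1-m_1}{m_1}\Big)^2=\frac{K-1}{K},\qquad\phi(m_1)=\big(\sqrt K+\sqrt{K-1}\big)^2.$$
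Hence $m_0\le m_1$ exactly when
$$\Big(\frac{S+W}{1-W}\Big)^2\ge\frac{r^2+S^2+2SW}{1+r^2+2SW}.$$

If $\omega\le1/2$, then $W=r$ and $S=zr$, and this inequality always holds. If $\omega>1/2$, then $S=r$, $W=zr$ and $K-1=v$, and it reduces to $(1+r)\big((1+3z)r-(1-z)\big)\ge0$. Evaluating $\phi$ at $\min\{m_0,m_1\}$ gives (3.2) and continuity.

Strict monotonicity holds because $K$ increases strictly with $r$ while $m_0$ decreases. The limits at $0$ and $1$ follow from (3.2). □

Define $r_\omega(\kappa)=\mathcal K_\omega^{-1}(\kappa)$. Formula (1.4) follows directly from (3.2).

We next derive the relations between consecutive steps. Let $A$ be symmetric with $I\preceq A\preceq\kappa I$. Call step $k$ *$\eta$-accurate* if
$$|g_{k+1}^Td_k|\le\eta\|g_k\|^2,\qquad\|y_k-As_k\|\le\eta\|s_k\|.$$
Write $\xi_k=(\gamma_k,c_k,t_k,p_k)$.

**Lemma 3.3.** *There is a compact set $\mathcal X\subset[0,\infty)\times[-1,1]\times(0,\infty)\times[1,\infty)$, depending only on $\kappa$, that contains $\xi_k$ whenever steps $k-1$ and $k$ are $\frac12$-accurate.*

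*Consider a sequence of runs, matrices $A$ and indices $k$ for which steps $k-1,k,k+1$ are $\eta$-accurate, with $\eta\to0$. Suppose that $\xi_k\to(\gamma,c,t,p)$ with $\gamma>0$, and that $\xi_{k+1}\to(\gamma',c',t',p')$. Then, with $b=\max\{\gamma+c,0\}$,*
$$p'^2=1+\omega^2b^2p^2,\tag{3.4}$$
$$\gamma'c'/t'=\omega(1-\omega)b^2/t,\tag{3.5}$$
$$1+\gamma^2+2\gamma c+\kappa t^2p^2\le(1+\kappa)t,\tag{3.6}$$
$$\frac{\gamma+c-\omega b}{t}+\omega bp^2\le\sqrt{\Big(\frac1t-p^2\Big)\Big(\frac1{t'}-p'^2\Big)}.\tag{3.7}$$
*Both factors under the square root are nonnegative.*

*Proof.* On a $\frac12$-accurate step, (3.1) gives $\frac12\le d_k^Ty_k/\|g_k\|^2\le\frac32$. Also $\frac12\le d_k^Ty_k/(t_k\|d_k\|^2)\le\kappa+\frac12$. Therefore
$$\frac1{2\kappa+1}\le t_kp_k^2\le3,\qquad\|y_k\|\|d_k\|\le6\kappa\|g_k\|^2 .$$
The second bound gives $\gamma_k\le1+6\kappa$ and, by (2.1), $p_{k+1}\le1+12\kappa$. This proves the first assertion.

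Let $\bar g,\bar d,\bar y$ denote $g_k,d_k,y_k$ divided by $\|g_k\|$, and let primes denote the same quantities at index $k+1$. All these vectors are bounded. Since $\gamma>0$, we have $\bar g'^T\bar d=o(1)$. Also $\bar g'^T\bar y\to\gamma+c$. Hence
$$\bar d'=-\bar g'+\omega b\bar d+o(1),$$
which gives (3.4) and $\bar d'^T\bar d\to\omega bp^2$.

Accuracy gives $\bar y=tA\bar d+o(1)$ and $\bar y'=t'A\bar d'+o(1)$. Consequently
$$\bar d^TA\bar d\to\frac1t,\qquad\bar d'^TA\bar d'\to\frac1{t'},\qquad\bar d'^TA\bar d\to-\frac{\gamma+c-\omega b}{t}.$$
Since $(\bar g'+\bar y')^T\bar d'=o(1)$,
$$\gamma_{k+1}c_{k+1}=-(\bar g'+\bar y')^T\bar g'=-\omega b\,\bar y'^T\bar d+o(1)\to\omega b(\gamma+c-\omega b)\frac{t'}t .$$
This is (3.5), because $b(\gamma+c)=b^2$.

Inequality (3.6) follows from $\bar d^T(A-I)(\kappa I-A)\bar d\ge0$ and $\|\bar y\|^2\to1+\gamma^2+2\gamma c$. Finally, (3.7) is the Cauchy–Schwarz inequality for $\bar d$ and $\bar d'$ in the semidefinite form $A-I$. □

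**Theorem 3.4.** *For each $\omega\in[0,1]$, $\kappa>1$ and $\varepsilon>0$ there is $\bar\sigma>0$, independent of $f$ and $n$, with the following property. Suppose that iterates with directions (2.1) converge to a point $x^*$ satisfying (A3), and that $|g_{k+1}^Td_k|\le\bar\sigma\|g_k\|^2$ for all large $k$. Then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le r_\omega(\kappa)+\varepsilon .$$
*In particular, asymptotically exact line searches give the bound $r_\omega(\kappa)$.*

*Proof.* Multiplying $f$ by a positive constant only rescales $d_k$ and $t_k$. We may therefore assume that $A=\nabla^2f(x^*)$ satisfies $I\preceq A\preceq\kappa I$. Near $x^*$, the norms $\|g_k\|$ and $\|x_k-x^*\|$ are comparable.

*Step 1: a stationary limit.* Suppose the assertion fails, and put $\rho=r_\omega(\kappa)+\varepsilon$. For each $j\ge2$ there is then a run with $\limsup\|g_k\|^{1/k}>\rho$ whose steps are $1/j$-accurate from some index $k_0-1$ on. Choose $N\ge j$ with
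$$\prod_{k=k_0}^{k_0+N-1}\gamma_k\ge\rho^N .$$
Let $\pi_j$ be the empirical distribution of the corresponding $N$ pairs $(\xi_k,\xi_{k+1})$.

A subsequence converges weakly to a probability measure $\pi$ on $\mathcal X^2$. The two marginals of $\pi_j$ differ by at most $2/N$ in total variation, so those of $\pi$ are equal.

For a bounded function $U\ge0$, define its geometric mean by $\langle U\rangle=\exp\int\log U\,d\pi$. This mean is multiplicative. It is also superadditive:
$$\langle U+V\rangle\ge\langle U\rangle+\langle V\rangle .$$
This is trivial if the left side vanishes. Otherwise it follows by applying Jensen's inequality to $U/(U+V)$ and $V/(U+V)$.

Since $\log\gamma$ is upper semicontinuous and bounded above, $R:=\langle\gamma\rangle\ge\rho$. In particular, $\gamma$ and $\gamma'$ are positive almost surely. Every point of the support of $\pi$ is a limit of points in the supports of the $\pi_j$, so (3.4)–(3.7) hold almost surely. By (3.5), $c'\ge0$. Equality of the marginals then gives $c\ge0$ and $b=\gamma+c$ almost surely.

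*Step 2: averaging the relations.* Put $B=\langle b\rangle$, $T=\langle t\rangle$, $P=\langle p\rangle$ and $m=TP^2>0$. Superadditivity and (3.5) give
$$R+\langle c\rangle\le B,\qquad R\langle c\rangle=\omega(1-\omega)B^2 .$$
Hence $(R-\omega B)(R-(1-\omega)B)\le0$, and so $R\le\nu B$. With $S=\omega R/\nu$ and $W=(1-\omega)R/\nu$, we obtain
$$\omega B\ge S,\qquad(1-\omega)B\ge W,\qquad R\langle c\rangle\ge SW .$$

From (3.4) we get $P^2(1-S^2)\ge1$. From (3.7) we get
$$\frac WT+SP^2\le\Big\langle\frac1t-p^2\Big\rangle\le\frac1T-P^2,$$
that is, $m\le(1-W)/(1+S)$. These inequalities imply $R=\max\{S,W\}<1$. We may thus use (3.3) with $r=R$, and then $m\le m_0<1$.

Finally, take the geometric mean in (3.6) and multiply by $P^2$. This yields
$$K+\kappa m^2\le(1+\kappa)m .$$
Thus $\kappa\ge\phi(m)\ge\mathcal K_\omega(R)$. By Lemma 3.2, $R\le r_\omega(\kappa)<\rho$, a contradiction. □

**Corollary 3.5.** *Let $f$ be $C^2$ and strongly convex, and let its minimizer $x^*$ satisfy (A3). From every starting point, Algorithm 1 with $\omega=1/2$ and asymptotically exact line searches satisfies*
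$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* Theorem 3.1, monotonicity of $f_k$ and strong convexity give $x_k\to x^*$. Now apply Theorem 3.4. □

**Remark 3.6.** Asymptotic exactness is inexpensive. If $x_k\to x^*$ and the trial steps satisfy $\tau_kd_k\to0$, then the single secant step
$$t_k=\frac{\tau_k\|g_k\|^2}{d_k^T\big(g(x_k+\tau_kd_k)-g_k\big)}$$
is asymptotically exact, by continuity of the Hessian.

The proof of Theorem 3.4 also works in a Hilbert space. There the rate of HPRP is optimal among methods whose steps lie in the span of the observed gradients: on a suitable quadratic in $\ell^2$, no such method beats the Chebyshev rate [7, Theorem 2.1.13].

### 3.3 A global iteration bound

In this subsection $\kappa$ denotes a global condition number.

**Theorem 3.7.** *Let $f\in C^3(\mathbb R^n)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and*
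$$|D^3f(x)[u,u,u]|\le2M\big(u^T\nabla^2f(x)u\big)^{3/2}\quad\text{for all }x,u.$$
*Put $f^*=\min f$, $\kappa=L/\mu$, $\mathcal D=M^2(f_0-f^*)$ and $\Lambda=\log(1/\varepsilon)\ge1$. HPRP with exact line search reaches $f_N-f^*\le\varepsilon(f_0-f^*)$ within*
$$O\Big(\sqrt\kappa\,\Lambda+(\kappa\Lambda)^{2/3}+(\kappa\Lambda)^{4/5}\mathcal D^{1/5}+\mathcal D\Big)\tag{3.8}$$
*iterations. The implied constant is absolute.*

For quadratics, $\mathcal D=0$. If the Hessian has Lipschitz constant $L_2$, one may take $M=L_2/(2\mu^{3/2})$.

*Proof.* The letter $C$ denotes absolute constants. Put $F_k=2(f_k-f^*)$, and suppose that $F_N>\varepsilon F_0$. We show that $N$ is bounded by (3.8). All sums run over indices $0\le k<N$. Define
$$\ell_k=\log\frac{F_k}{F_{k+1}},\qquad h_k=\frac{\|g_k\|}{\sqrt{F_k}},\qquad c_k^+=\max\{c_k,0\},\qquad e_k=\gamma_k-c_k^+ .$$
Then $\sum\ell_k\le\Lambda$, $\mu\le h_k^2\le L$, and $\gamma_kh_k=\exp(-\ell_k/2)h_{k+1}$.

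*Step 1: a perturbed form of (2.4).* Let $q_k=b_k^2/(4t_k)$. Since
$$b_k^2\|g_k\|^2\le\|y_k\|^2\le Ly_k^Ts_k=Lt_k\|g_k\|^2,$$
we have $0\le q_k\le L/4$. Checking the cases $c_k\ge0$, $-\gamma_k\le c_k<0$ and $c_k<-\gamma_k$ gives
$$q_k-\psi_k\ge\frac{e_k^2}{4t_k}.$$

For $k\ge1$, put $\eta_k=\|H_{k-1}^{-1/2}(H_k-H_{k-1})H_{k-1}^{-1/2}\|$. In the $H_{k-1}$ inner product, $2\beta_kd_{k-1}$ is either zero or the orthogonal projection of $g_k$ onto $d_{k-1}$. The $H_{k-1}$-norms of $2\beta_kd_{k-1}$ and $d_k$ are therefore at most $\sqrt L\|g_k\|$. Lemma 2.2, with $\omega_k\in\{0,\frac12\}$, gives $|\psi_k-q_{k-1}|\le L\eta_k/2$. Hence
$$\frac{e_k^2}{t_k}\le4(q_k-q_{k-1})+2L\eta_k,\qquad\frac1{t_k}=\frac{d_k^TH_kd_k}{\|g_k\|^2}\le(1+\eta_k)L.\tag{3.9}$$

*Step 2: variation of the Hessian.* Let $\lambda_k=M(s_k^T\nabla^2f(x_{k+1})s_k)^{1/2}$. We use two standard consequences of self-concordance [7, Theorems 5.1.7 and 5.1.8]. First, since $g_{k+1}^Ts_k=0$,
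$$\lambda_k-\log(1+\lambda_k)\le M^2(f_k-f_{k+1}).$$
Second, if $\lambda_k<1$, every Hessian on the segment $[x_k,x_{k+1}]$ lies between $(1-\lambda_k)^2\nabla^2f(x_{k+1})$ and $(1-\lambda_k)^{-2}\nabla^2f(x_{k+1})$.

Call $k$ *good* if $k\ge1$ and $\lambda_{k-1},\lambda_k\le1/20$, and *bad* otherwise. By the first fact, there are at most $1+C\mathcal D$ bad indices, and $\sum_{\rm good}(\lambda_{k-1}^2+\lambda_k^2)\le C\mathcal D$. We may assume that $N\ge\mathcal D$ and that at least half of the indices are good, since otherwise $N\le C(1+\mathcal D)$.

For good $k$, the second fact gives $\eta_k\le\min\{1,C(\lambda_{k-1}+\lambda_k)\}$ and
$$F_k-F_{k+1}=2\int_0^1\tau\,s_k^T\nabla^2f(x_k+\tau s_k)s_k\,d\tau\ge\tfrac12s_k^TH_ks_k=\tfrac12t_k\|g_k\|^2 .$$
Together with (3.9), this shows that
$$t_kh_k^2\le2\ell_k,\qquad h_k^2\le4L\ell_k\qquad(k\text{ good}).\tag{3.10}$$

Put $E_k=e_k^2/t_k$ for good $k$, and $E_k=L$ for bad $k$. The terms $q_k-q_{k-1}$ in (3.9) telescope over each block of consecutive good indices, and each maximal block follows a bad index. Therefore
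$$\sum E_k\le CL\big(1+\sqrt{N\mathcal D}\big).\tag{3.11}$$

*Step 3: progress.* Let $u=x_k-x^*$. Strong convexity gives $g_k^Tu\ge\sqrt{\mu F_k}\|u\|$. Exact line search gives $g_{k+1}^Tu=g_{k+1}^T(x_{k+1}-x^*)\ge0$. It follows that
$$\sqrt{2(1-c_k)}=\Big\|\frac{g_k}{\|g_k\|}+\frac{g_{k+1}}{\|g_{k+1}\|}\Big\|\ge\frac{\sqrt\mu}{h_k}.$$
Since $h_k^2\ge\mu$, we also have $1-c_k^+\ge\mu/(2h_k^2)$. Using $1-c_k^+=1-\gamma_k+e_k$ and (3.10), we find for good $k$ that
$$\frac{\mu}{2h_k}\le h_k(1-\gamma_k)+\sqrt{2\ell_kE_k}.\tag{3.12}$$
For bad $k$, the right side of (3.12) is nonnegative. Indeed, smooth convexity and exact line search give $\|y_k\|^2\le L(F_k-F_{k+1})$, so $h_k(\gamma_k-1)\le\sqrt{L\ell_k}$.

Let $h=\sqrt{L\Lambda/N}$. The inequality $1-x\le-\log x$ gives
$$\frac{h_k(1-\gamma_k)}{h_k+h}\le\log\frac{h_k+h}{h_{k+1}+h}+\frac{\ell_k}2 .$$
Divide the inequalities for good and bad indices by $h_k+h$, and add them. By (3.11),
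$$\sum_{\rm good}\frac{\mu}{2h_k(h_k+h)}\le\frac{\sqrt L}h+\frac\Lambda2+\frac1h\sqrt{2\Lambda\sum E_k}\le C\big(\Lambda+N^{1/2}+N^{3/4}\mathcal D^{1/4}\big).$$
By (3.10), $\sum_{\rm good}h_k(h_k+h)\le6L\Lambda$. The Cauchy–Schwarz inequality therefore bounds the left side below by $N^2/(48\kappa\Lambda)$. Comparing this with the largest term on the right proves (3.8). □

## 4 Worst-case examples

The rate in Theorem 3.4 is attained for every $\omega$, on strongly convex functions and with the standard start $d_0=-g_0$.

**Theorem 4.1.** *Let $\omega\in[0,1]$, $\kappa>1$ and $0<\varepsilon<1$. There are $f\in C^\infty(\mathbb R^4)$ and $x_0$ such that:*

1. *$(1-\varepsilon)I\preceq\nabla^2f\preceq(\kappa+\varepsilon)I$ everywhere;*
2. *near its minimizer $x^*$, the function $f$ is a quadratic with condition number $\kappa$;*
3. *Algorithm 1 with exact line search satisfies $\|x_{k+1}-x^*\|=r_\omega(\kappa)\|x_k-x^*\|>0$ for all large $k$.*

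*The same statement holds for RMIL and TTRMIL, with $r_\omega(\kappa)$ replaced by the number $r\in(0,1)$ determined by*
$$\kappa=\frac{(1+r)(1+S)}{(1-r)(1-S)},\qquad S^3=r(1-S^2),\qquad0<S<1.\tag{4.1}$$

*Proof.* For $\omega=0$, use the classical steepest descent zigzag on a quadratic. In every other case the rule, when $\beta_k^{PRP}>0$, is
$$\beta_k=\omega(p_{k-1})\beta_k^{PRP}.$$
Here $\omega(\cdot)$ is a positive constant or, for RMIL, $\omega(p)=p^{-2}$. We first construct self-similar orbits on quadratics, and then connect them to a steepest descent start.

*Step 1: the orbits.* Identify $\mathbb R^4$ with $\mathbb C^2$. Take $r,S\in(0,1)$ and $-1\le X_2<S<X_1\le1$, and suppose that either $S=r$ or $(X_1,X_2)=(1,-1)$. Let $w_1,w_2$ be the probability weights with $\sum w_jX_j=S$. Their variance is $V=(X_1-S)(S-X_2)$. Put
$$\zeta_j=r\Big(X_j+i\sqrt{1-X_j^2}\Big),\qquad\lambda_j=1+Sr-(r+S)X_j=(1-\zeta_j)(1-Sr/\zeta_j)>0 .$$

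On the quadratic with Hessian $\operatorname{diag}(\lambda_1,\lambda_2)$, define
$$d_k=(\sqrt{w_1}\zeta_1^k,\sqrt{w_2}\zeta_2^k),\qquad x_k=-\sum_{l\ge k}d_l .$$
Then $x_{k+1}=x_k+d_k$, $\|x_{k+1}\|=r\|x_k\|$ and $g_k=-d_k+Sr\,d_{k-1}$. Direct calculation gives
$$g_{k+1}^Td_k=0,\qquad\|g_k\|^2=(1-S^2)r^{2k},\qquad g_{k+1}^Ty_k=r(r+S)Vr^{2k}>0 .$$
This sequence obeys the CG rule precisely when
$$\omega(p)(r+S)V=S(1-S^2),\qquad p=(1-S^2)^{-1/2}.\tag{4.2}$$

For constant $\omega\le1/2$, take $(X_1,X_2)=(1,-1)$ and $S=zr$. For RMIL, take the same $X_j$ and $S^3=r(1-S^2)$. In both cases (4.2) holds, and $\lambda_2/\lambda_1$ is given by (3.2) or (4.1), respectively.

For constant $\omega>1/2$, take $S=r$ and $m=\min\{m_0,m_1\}$ from Lemma 3.2. Put
$$X_1=r+\frac{(1-r^2)(1-m)}{2r},\qquad X_2=r-\frac r{\omega(1-m)} .$$
Then $V=(1-r^2)/(2\omega)$, so (4.2) holds. Also $\lambda_2/\lambda_1=\phi(m)=\mathcal K_\omega(r)$.

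It remains to check that $X_1,X_2\in[-1,1]$. We have $X_2\ge-1$ because $1-m\ge1-m_0=r/(\omega(1+r))$. The condition $X_1\le1$ means $1-m\le2r/(1+r)$. This holds for $m_0$, and it holds for $m_1$ because $(1-m_1)/m_1=\sqrt{(K-1)/K}\le2r$.

Divide each quadratic by $\lambda_1$. Denote the result by $Q_r$, its Hessian by $A_r$, and its orbit by $O_r$. These objects depend continuously on $r$, and the condition number increases with $r$. As $r\to0$, we have $S\to0$ and $A_r\to I$.

A *copy* of $O_r$ is its image under $x\mapsto a+\tau Ux$, where $\tau>0$ and $U$ is orthogonal. It is an orbit for the quadratic $\tau^2Q_r(U^T(x-a)/\tau)$. Every tail of $O_r$ is a copy of $O_r$.

We will use the rule in the form
$$d_{k+1}=-g_{k+1}+\alpha_k\|g_{k+1}\|\frac{d_k}{\|d_k\|},\qquad\alpha_k=\omega(p_k)p_k(\gamma_k+c_k).\tag{4.3}$$
On $O_r$ we have $\alpha_k=\alpha(r):=S/\sqrt{1-S^2}>0$.

*Step 2: entering $O_r$ for small $r$.* Scale $O_r$ so that $\omega(1)\|g_1\|=\alpha(r)$. Put $u=d_0/\|d_0\|$ and $\tilde x_0=x_1-u$. As $r\to0$, the points $x_k$ with $k\ge1$ tend to zero uniformly, and
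$$e:=-u-\nabla Q_r(\tilde x_0)=(A_r-I)u-g_1\to0 .$$

Let $\chi$ be a fixed smooth cutoff, equal to one near zero and supported in the ball of radius $1/2$. Set
$$f(x)=Q_r(x)+\chi(x-\tilde x_0)\,e^T(x-\tilde x_0).$$
For small $r$, its Hessian is within $\varepsilon$ of $A_r$, and $\nabla f(\tilde x_0)=-u$. Since $g_1\perp u$, the exact steepest descent step from $\tilde x_0$ ends at $x_1$. This step has $p_0=1$, $c_0=0$ and $\alpha_0=\alpha(r)$. By (4.3), the run then follows $O_r$.

*Step 3: increasing $r$.* Let $r_*$ be the desired rate, and let $r_0<r_*$ be a value for which Step 2 applies. Suppose the run eventually follows a copy of $O_r$, where $r_0\le r\le r_*$, and that $f$ equals the corresponding quadratic near its minimizer. Relabel a late index as $0$ and change coordinates by a similarity. We may then assume that the run from index $0$ is $O_r$, and that $f=Q_r$ on $\{Q_r\le Q_r(x_0)\}$.

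Take $r'\in[r_0,r_*]$ close to $r$, and mark the data of $O_{r'}$ with primes. Choose an orthogonal $U$ near $I$ that maps the directions of the orthogonal pair $(d_0',g_1')$ to those of $(d_0,g_1)$. Define $\tau$ and $a$ by
$$\omega(p_0)p_0\Big(\frac{\tau\|g_1'\|}{\|g_0\|}+c_0\Big)=\alpha(r'),\qquad a+\tau Ux_1'=x_1 .$$
As $r'-r\to0$, we have $(U,\tau,a)\to(I,1,0)$ uniformly on $[r_0,r_*]$. Let $Q'$ be the quadratic of this copy of $O_{r'}$.

Fix a smooth function $\chi_1$ equal to one on $[0,r_*]$ and to zero on $[(1+r_*)/2,\infty)$. Put
$$\tilde f=f+\chi_1\big(Q_r/Q_r(x_0)\big)(Q'-Q_r).$$
Note that $Q_r(x_1)/Q_r(x_0)=r^2\le r_*^2<r_*$. If $|r'-r|$ is below a uniform positive threshold, then $\tilde f=Q'$ near $\{Q'\le Q'(x_1)\}$, and $\nabla^2\tilde f$ is within $\varepsilon$ of $A_r$ on the modified region.

The gradients at $x_0$ and at all earlier iterates are unchanged. The new gradient at $x_1$ is a positive multiple of $g_1$. Since $\tilde f$ is strongly convex, the run still reaches $x_1$. By (4.3) and the choice of $\tau$, it then follows the copy of $O_{r'}$.

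Finitely many such modifications lead from $r_0$ to $r_*$. Each is supported where the current function is exactly quadratic, so the Hessian errors do not accumulate. All the numbers $\alpha_k$ are positive, so the sign safeguard is never used. □

**Remark 4.2.** For $\omega=1$, the constructed run has $c_k=0$ at every step. The Fletcher–Reeves, Hestenes–Stiefel and Dai–Yuan formulas therefore generate the same run, with rate $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. On the same function and from the same point, HPRP is at least as fast as the Chebyshev rate.

Dai's safeguard has a different effect.

**Theorem 4.3.** *On a strictly convex quadratic with exact line search, TTRMIL+ has $d_k=-g_k$ whenever $k$ is a multiple of three. For every $\kappa>1$, there are a quadratic on $\mathbb R^4$ with condition number $\kappa$ and a starting point such that*
$$\|g_{3j}\|\ge T_3\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-j}\|g_0\|>0\qquad(j\ge0),$$
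*where $T_3(x)=4x^3-3x$.*

*Proof.* Apply Lemma 2.2. We have $c_0=0$ and $\omega_1=1$, so $c_1=0$. If the run has not stopped, then $\omega_2=p_1^{-2}\in(0,1)$, and (2.3) gives $g_3^Tg_2<0$. Thus $\beta_3=0$, and the argument repeats.

Let $A$ be diagonal, with entries $\lambda_1,\dots,\lambda_4$ equal to the Chebyshev extreme points of degree three in $[1,\kappa]$. By alternation, every polynomial $P$ of degree at most three with $P(0)=1$ satisfies
$$\max_i|P(\lambda_i)|\ge\tau:=T_3\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}.$$
For a probability vector $w$ with at least three positive entries, start from $g_0=(\sqrt{w_i})_i$. Then $g_3=P_w(A)g_0$, where $P_w$ is such a polynomial and depends continuously on $w$.

Apply Kakutani's fixed point theorem on the simplex $\{w_i\ge\eta\}$, for small $\eta>0$. It gives a vector $w^\eta$ that maximizes $v\mapsto\sum v_iP_{w^\eta}(\lambda_i)^2$ on that simplex. Hence $w_i^\eta=\eta$ whenever $|P_{w^\eta}(\lambda_i)|$ is not maximal. Since $f_3\le f_2$,
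$$\kappa\|g_2\|^2\ge\|g_3\|^2\ge(1-3\eta)\tau^2 .$$

Let $w$ be a limit point as $\eta\to0$. It has at least three positive entries, since otherwise the second linear CG gradient $g_2$ would tend to zero. By continuity, $|P_w(\lambda_i)|$ takes one common value, at least $\tau$, on the support of $w$. The normalized squared components of $g_3$ are therefore again $w$, and every cycle applies the same polynomial. □

In (4.1), $S$ tends to the root $0.7548\ldots$ of $S^3+S^2=1$ as $\kappa\to\infty$, so $\kappa(1-r)\to14.3\ldots$. Table 1 lists the resulting values of $\log10/\log(1/r)$.

**Table 1.** Worst-case asymptotic iterations per decimal digit with exact line search, to leading order in $\kappa$

| Method | Iterations per digit | Status |
|---|---|---|
| Steepest descent ($\omega=0$) | $1.15\,\kappa$ | sharp |
| PRP+ ($\omega=1$) | $0.58\,\kappa$ | sharp |
| RMIL+, TTRMIL+ | $0.38\,\kappa$ | lower bound |
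| RMIL, TTRMIL | $0.16\,\kappa$ | lower bound |
| HPRP ($\omega=1/2$) | $1.15\,\sqrt\kappa$ | sharp |

## 5 Application to regression and motion control

Both applications in [13] minimize a sum of squares $f=\frac12\|\mathcal R(x)\|^2$. Suppose that $\mathcal R$ is $C^2$ and that its Jacobian $J$ at a minimizer $x^*$ has full column rank. If $\mathcal R$ is affine, as in polynomial regression, or if $\mathcal R(x^*)=0$, as for a reachable robot target, then $\nabla^2f(x^*)=J^TJ$.

By Theorem 3.4, any HPRP run that converges to $x^*$ with asymptotically exact line searches satisfies
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\operatorname{cond}(J)-1}{\operatorname{cond}(J)+1}.$$
The asymptotic cost per digit is thus $O(\operatorname{cond}J)$, whereas the steepest descent bound is $O((\operatorname{cond}J)^2)$. For affine residuals this matches the bound for linear CG. For nonlinear residuals it holds even though the early iterations destroy conjugacy.

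## 6 Conclusion

We determined the exact worst-case asymptotic rate of the three-term PRP+ method for every constant shrinking factor in $[0,1]$, at nondegenerate minimizers and with asymptotically exact line searches. Only the factor $1/2$ gives acceleration, and it gives the full Chebyshev rate. The mechanism is the two-step identity (2.4), which takes the place of global conjugacy. The variable factors used by RMIL and TTRMIL+ do not accelerate.

Three limitations remain. The tolerance $\bar\sigma$ in Theorem 3.4 comes from compactness and is not explicit. We have not shown that the middle terms of (3.8) are necessary. Finally, unlike the methods of [5, 7], HPRP is not claimed to satisfy a uniform $O(\sqrt\kappa\log(1/\varepsilon))$ bound on all smooth strongly convex functions.
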